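# Limits to the separation of parity inequalities for the Generalized Directed Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ávila, Corberán, Plana and Sanchis introduced parity inequalities for the Generalized Directed Rural Postman Problem and separated them heuristically. We ask whether these inequalities belong to any family of valid inequalities that can be separated in polynomial time. We prove that they do if and only if the same is true of the zero-half cuts of all integer programs, and that they do not if learning parity with noise is hard at noise rate $\Theta(1/\sqrt n)$. With no cryptographic assumption, their exact separation is strongly NP-complete, and no semidefinite relaxation of polynomial size implies them. These results hold for disjoint customers with at most two streets each. They also hold on planar networks with disjoint customers defined by unit discs that meet at most three streets. With one street fewer per customer, exact separation is polynomial in both settings.

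**Keywords**: Close-Enough Arc Routing Problem, parity inequalities, separation, zero-half cuts, learning parity with noise.

## 1 Introduction

Consider a directed graph $G=(V,A)$ with a depot, nonnegative arc costs and a family $\mathbb H$ of $L$ arc sets, called customers. The Generalized Directed Rural Postman Problem (GDRPP) asks for a cheapest closed walk through the depot that uses an arc of every customer. In remote meter reading, a customer is the set of streets within range of a meter.

Exact algorithms were given by Drexl [6], Hà et al. [11] and Ávila et al. [2]. The last authors noticed that parity arguments, usually redundant on directed graphs, give new cuts for the GDRPP. They left open whether the resulting *parity inequalities* can be separated exactly in polynomial time.

A negative answer would not, by itself, put the bound given by these inequalities out of reach, because a larger family may be easier to handle. Clique inequalities are NP-hard to separate, yet a small semidefinite program implies all of them [10]. Comb inequalities lie in a larger family that can be separated on planar support graphs [13]. We therefore ask the following question. *Can one find, in polynomial time, a violated valid inequality of any kind whenever a parity inequality is violated?*

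The closest earlier work concerns general integer programs. Caprara and Fischetti [4] expressed the separation of zero-half cuts as a problem on binary linear systems and proved it NP-hard. This does not exclude a larger tractable family. Recently, Del Pia [5] proved that 0/1 programming over polytopes of Chvátal rank one is as hard as certain lattice problems. His polytopes are built from lattices, and arbitrary Chvátal–Gomory cuts are allowed. Here we obtain a cryptographic obstruction, under a different assumption, for one prescribed family of cuts in an existing routing model. It needs only the simplest members of the family, $x(\delta(S))\ge q+1$, and it persists on planar networks.

Our main tool, presented in Section 3, is a construction that reproduces the zero-half cuts of any integer program as parity inequalities and maps its integer solutions into the GDRPP polyhedron. Section 4 derives the negative results. Under the low-noise learning parity with noise (LPN) assumption, the answer to our question is no, and the optimal cost is hard to compute even when the parity inequalities close the whole gap. These two arguments use Alekhnovich's idea [1] of hiding sparse vectors in a random code. Section 5 gives polynomial algorithms showing that the numbers of streets per customer in the construction are best possible, unless P = NP.

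## 2 Problem formulation

We use the first formulation of [2]. Let $A_R$ be the union of the customers. For $S\subseteq V$, the sets $\delta^+(S)$, $\delta^-(S)$ and $A(S)$ contain the arcs leaving, entering and inside $S$, and $\delta(S)=\delta^+(S)\cup\delta^-(S)$. Variable $x_a$ counts the traversals of arc $a$, and $y_a$, for $a\in A_R$, indicates service from $a$. The constraints are

$$x(\delta^+(i))=x(\delta^-(i))\qquad \forall i\in V, \tag{1}$$

$$y(H)\ge 1\qquad \forall H\in\mathbb H, \tag{2}$$

$$x\ge 0,\qquad x_a\ge y_a,\quad 0\le y_a\le 1\qquad\forall a\in A_R, \tag{3}$$

together with connectivity inequalities for the sets $S$ that avoid the depot. These are $x(\delta^+(S))\ge1$ if $A(S)\cup\delta(S)$ contains a customer, and $x(\delta^+(S))\ge y_a$ for $a\in A_R\cap A(S)$ otherwise. The integer solutions are called *tours*, and GDRPP$(G)$ is their convex hull. A *fractional point* is a rational solution of (1)–(3).

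### 2.1 Parity inequalities

Let $S\subset V$ and $F\subseteq\delta(S)\cap A_R$, and let $\mathcal F$ be a nonempty set of customers with $|F|+|\mathcal F|$ odd. Suppose that the sets $H\cap\delta(S)$, $H\in\mathcal F$, are nonempty, pairwise disjoint and disjoint from $F$. The parity inequality [2, (12)] is

$$\pi(x,y):=x(\delta(S))+\sum_{a\in F}(1-2y_a)+\sum_{H\in\mathcal F}\big(2y(H\setminus\delta(S))-1\big)\ \ge\ 1. \tag{4}$$

Let $R$ consist of the arcs of $\delta(S)\cap A_R$ that are neither in $F$ nor in a member of $\mathcal F$. Then

$$\begin{aligned}\pi={}&x(\delta(S)\setminus A_R)+\sum_{a\in\delta(S)\cap A_R}(x_a-y_a)+y(R)\\&+\sum_{a\in F}(1-y_a)+\sum_{H\in\mathcal F}\big(y(H)-1+y(H\setminus\delta(S))\big).\end{aligned} \tag{5}$$

Thus $\pi$ is a sum of slacks of (2) and (3), and a fractional point violates (4) by at most 1.

An *extended separation routine* for a family of inequalities receives an instance and a fractional point. It returns either nothing or an inequality that is valid for GDRPP$(G)$ and violated by the point. It must return an inequality whenever some member of the family is violated. An exact separation algorithm for any larger family of valid inequalities is such a routine.

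For a system $M\xi\le d$ with integer data, write $s(\xi)=d-M\xi$. Its *zero-half cuts* [4] are the inequalities $h\cdot s(\xi)\ge1$, where $h$ is a 0/1 vector with $hM$ even and $h\cdot d$ odd. Extended routines for them are defined in the same way. The input is a system and a rational solution, and the output must be valid for all integer solutions.

### 2.2 Street networks

A *street network* is a connected undirected graph whose edges, the *streets*, each carry one arc or two opposite arcs. We identify a street with its set of arcs and consider two classes of instances.

- In $\mathcal G_k$, the customers are pairwise disjoint and each is a union of at most $k$ streets.
- In $\mathcal P_k\subseteq\mathcal G_k$, the network is also drawn in the plane without crossings. Each customer consists of the streets that meet a unit disc, and the discs are disjoint.

Streets may be curved, and costs need not be lengths. An instance of $\mathcal P_k$ is given with its combinatorial embedding.

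## 3 Instances that encode a binary linear system

A *coset* will mean a nonempty affine subspace $Z\subseteq\mathbb F_2^m$ with $0\notin Z$. Define

$$Z^*=\{h\in\mathbb F_2^m:\ h\cdot z=1\ \ \forall z\in Z\}.$$

By Gaussian elimination, $Z=\{z: Bz=(1,0,\dots,0)^T\}$ for a matrix $B$ with $r$ independent rows. We choose $B$ canonically, so that it depends only on $Z$. Then $Z^*=\{\lambda B:\lambda_1=1\}$. This is a coset of dimension $m-1-\dim Z$, and hence $Z^{**}=Z$.

We also regard binary vectors as real vectors. We write $|z|$ for the number of ones of $z$, and $w(h)=\sum_{j:h_j=1}w_j$.

**Theorem 1** *Given a coset $Z$, one can construct in polynomial time an instance of $\mathcal G_2$, and also one of $\mathcal P_3$, each with streets $f_1,\dots,f_m$ and an affine map $w\mapsto p(w)=(x,y)$, such that the following hold for all $w\in\mathbb R^m_+$.*

**(a)** *The point $p(w)$ satisfies (1)–(3) and $x(\delta^+(S))\ge1$ for all $\emptyset\ne S\subsetneq V$. It has $x(f_j)=w_j$ for all $j$ and $x(H)=1$ for all $H\in\mathbb H$.*

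**(b)** *If $w\ge\bar z$ for some $\bar z\in\operatorname{conv}(Z)$, then $p(w)\in\mathrm{GDRPP}(G)$.*

**(c)** *For every $h\in Z^*$ there is a parity inequality of the form*

$$\sum_{j:h_j=1}x(f_j)+\sum_{H\in\mathcal F_h}\big(x(H)-1\big)\ge1. \tag{6}$$

**(d)** *The point $p(w)$ violates a parity inequality if and only if $w(h)<1$ for some $h\in Z^*$.*

### 3.1 Construction

All streets are two-way, and each receives a *value*. In $p(w)$, each of its arcs has $x_a$ equal to half the value, and $y=x$ on $A_R$. A *compulsory street* forms a customer by itself and has value 1. A *link* belongs to no customer and has value 2.

We begin with vertices called *nodes*: the depot $o$, a node $\rho_i$ for each row of $B$, and a node $g_{ij}$ for each entry $B_{ij}=1$. Let $g^-_{ij}$ be the node of the preceding nonzero entry of column $j$, and let $g_j$ be the node of its last nonzero entry. In either case we take $o$ if there is no such entry. The *main streets* are the following.

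- For each $j$ there is a street $f_j$ between $o$ and $g_j$. It has value $w_j$ and belongs to no customer.
- For each entry $B_{ij}=1$ there are two *twin* customers. Each has its own column street between $g^-_{ij}$ and $g_{ij}$ and its own row street between $o$ and $\rho_i$. These streets have value $1/2$.
- There are three compulsory streets between $o$ and $\rho_1$, and two between $o$ and every remaining node.

A main street is not attached directly to its nodes. It has two new vertices as its *ends*, and each end is joined to the corresponding node by two *wires*. Taking each wire to be a single link gives the instance of $\mathcal G_2$.

For the planar instance, draw the nodes as points and the main streets as disjoint short segments. Draw the two streets of each twin as opposite sides of a small private rectangle. Join each end to its node by a simple polygonal line that otherwise avoids these objects. In general position this can be done with polynomially many crossings, each involving two lines. Draw the two wires of the end close to this line, so that they do not cross each other.

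Replace each crossing of two wires by a *crossover*. It consists of a quadrilateral $u,v,u',v'$ and a path $v,t,v'$ inside it. One wire is attached at $u,u'$ and the other at $v,v'$. The six streets form two customers,

$$\{uv,\ uv',\ tv\}\qquad\text{and}\qquad\{tv',\ u'v,\ u'v'\}.$$

Streets $tv$ and $tv'$ have value $1/2$, and the other four have value $1/4$. The crossover also contains ten compulsory streets:

- three parallel to $tv$, drawn on the side of $u'$;
- three parallel to $uv$, two parallel to $u'v$ and two parallel to $u'v'$, all drawn outside the quadrilateral.

Each piece of a wire outside the crossovers is a link.

The streets of each customer lie on a common face. Join interior points of these streets by a tree in that face, within the rectangle or crossover concerned. For a compulsory street the tree is a point. Thin neighborhoods of the trees are disjoint polygonal discs, each meeting exactly the streets of its customer. A homeomorphism of the plane takes them to disjoint unit discs, so the instance is in $\mathcal P_3$.

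### 3.2 Proof of Theorem 1

We treat both instances together. In the first there are simply no crossovers.

**(a)** Only the bound on $x(\delta^+(S))$ needs an argument. Suppose that $\delta(S)$ contains no link and at most one compulsory street. Then each crossover lies on one side of the cutset, and so does each wire. Each end is therefore on the side of its node, and every node is on the side of $o$. Hence $S$ is empty or equal to $V$. Every other $S$ has $2x(\delta^+(S))=x(\delta(S))\ge2$.

**(b)** Adding both arcs of a street to a tour gives another tour. Thus GDRPP$(G)$ is closed under increasing $x$ equally on two opposite arcs. As $p$ is affine, it suffices to treat $w=z\in Z$. We choose a random multiset of streets.

Take every compulsory street once, and take $f_j$ if $z_j=1$. For each entry $B_{ij}=1$, choose one street of the first twin uniformly. From the second twin, take the street of the same kind (row or column) if $z_j=0$, and of the other kind if $z_j=1$.

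View the chosen main streets as edges between nodes. Modulo 2, a column with $z_j=0$ contributes nothing. A column with $z_j=1$ contributes a cycle through $o$ and one edge $o\rho_i$ for each nonzero entry. Since $Bz=(1,0,\dots,0)^T$, the compulsory streets make all the degrees even.

Next, label the wires *odd* or *even*. Independently for each end, choose uniformly one of the two labelings of its wires in which the number of odd wires has the parity of the multiplicity of its street. Take each link once if its wire is odd and twice otherwise. All nodes and ends now have even degree. In each crossover, take the two streets given in Table 1.

| Wire at $u,u'$ | Wire at $v,v'$ | First customer | Second customer |
|---|---|---|---|
| even | even | $uv'$ | $tv'$ |
| even | odd | $uv$ | $tv'$ |
| odd | even | $tv$ | $u'v$ |
| odd | odd | $tv$ | $u'v'$ |

**Table 1:** *Streets chosen in a crossover*

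The ten compulsory streets have odd degree exactly at $u$ and $t$. It follows that, in each row of the table, all five vertices have even total degree. Two crossing wires belong to different ends, so the four rows are equally likely.

The multiset is connected and spanning, by the argument for (a), and contains exactly one street of each customer. Traverse an Euler circuit in a uniformly random direction and set $y=x$ on $A_R$. This is a tour. Its expectation equals $p(z)$, except that links have value $3/2$ instead of 2. Increasing these values proves (b).

**(c)** For $\lambda\in\mathbb F_2^r$, define $\sigma:V\to\mathbb F_2$ on the nodes by

$$\sigma(o)=0,\qquad \sigma(\rho_i)=\lambda_i,\qquad\sigma(g_{ij})=\sigma(g^-_{ij})+\lambda_i .$$

Extend $\sigma$ so that it is constant along each wire, and put $\sigma(t)=\sigma(u)$ in each crossover. Let $S=\sigma^{-1}(1)$.

The cutset $\delta(S)$ contains no link, and it contains $f_j$ exactly when $(\lambda B)_j=1$. It contains all or none of the streets of a pair of twins. It also contains all or none of the streets of a crossover, which has twelve customers. The number $q$ of customers in the cutset therefore has the parity of $\lambda_1$. If $h=\lambda B$ with $\lambda_1=1$, let $\mathcal F_h$ consist of these customers and let $F=\emptyset$. Then (4) reads $x(\delta(S))\ge q+1$, which is (6).

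**(d)** The left-hand side of (6) at $p(w)$ is $w(h)$, which proves one implication. Conversely, suppose that $\pi<1$ at $p(w)$ for some $S,F,\mathcal F$. Complementing $S$ if necessary, assume that $o\notin S$, and let $\sigma$ be the indicator of $S$.

Group the terms of (4) by customers. A street of $\delta(S)$ that is in no customer contributes its value, so no link is cut. A customer in $\mathcal F$ contributes the value of its streets outside $\delta(S)$. Any other customer contributes at least the value of its streets in $\delta(S)$, since $y_a\le1/2$. Call a customer *split* if it has streets of both types. It then contributes at least the smaller of the two values.

Consider a crossover.

- If $\sigma(v)\ne\sigma(v')$, both of its three-street customers are split, and together they contribute at least $1/2$.
- If $\sigma(v)=\sigma(v')$, the first is split exactly when $\sigma(u)\ne\sigma(t)$, and the second exactly when $\sigma(u')\neq\sigma(t)$. Each split customer then contributes at least $1/2$.

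Since $\pi<1$, at most one crossover has a split customer, and in that crossover $\sigma(v)\ne\sigma(v')$ or $\sigma(u)\ne\sigma(u')$. All other crossovers have $\sigma(v)=\sigma(v')$ and $\sigma(u)=\sigma(t)=\sigma(u')$.

If the exceptional crossover exists, some wire changes side exactly once. The other wire of the same end avoids this crossover and never changes side. This is impossible, because both wires join the same two vertices.

Every end is therefore on the side of its node. Two twins are then either both split or both unsplit, and in the first case they would contribute at least 1. So no customer is split, and $\sigma$ is the function defined in (c) for $\lambda_i=\sigma(\rho_i)$. Every customer in the cutset belongs to $\mathcal F$, since otherwise it contributes at least 1. Hence $F=\emptyset$ and $|\mathcal F|$ is odd. This gives $\lambda_1=1$ and $w(\lambda B)=\pi<1$. ♦

Parallel streets are not essential. One can subdivide every street into a link and a street with the original role. In (b), the new link is taken once or twice according to parity, and the rest of the proof is unchanged.

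## 4 Hardness of separation

### 4.1 Exact separation

We first answer the question left open in [2, Section 5.1.2].

**Theorem 2** *Deciding whether a fractional point violates a parity inequality is strongly NP-complete on $\mathcal G_2$ and on $\mathcal P_3$, even for points that satisfy all the connectivity inequalities.*

**Proof:** The triple $(S,F,\mathcal F)$ is a certificate. It is NP-complete to decide whether a linear system over $\mathbb F_2$ in $m$ unknowns has a solution with at most $k\le m$ ones [3]. We may assume that its solution set $Y$ is a coset. Apply Theorem 1 to $Z=Y^*$ with $w_j=1/(k+1)$ for all $j$. Since $Z^*=Y$, a parity inequality is violated exactly when $|h|\le k$ for some $h\in Y$. ♦

### 4.2 Larger families of inequalities

**Theorem 3** *If a polynomial-time extended separation routine exists for one of the following, then one exists for each of them:*

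1. *the parity inequalities of all GDRPP instances;*
2. *the parity inequalities on $\mathcal G_2$;*
3. *the parity inequalities on $\mathcal P_3$;*
4. *the zero-half cuts of all systems with integer data.*

**Proof:** A routine for 1 is also one for 2 and 3.

Suppose we have a routine for 2 or 3, and let $\xi^*$ satisfy $M\xi\le d$. The residues modulo 2 of the vectors $s(\xi)$, with $\xi$ integer, form an affine space $Z$. If $0\in Z$, there is no zero-half cut. Otherwise $Z$ is a coset, and $Z^*$ is exactly the set of vectors $h$ that define zero-half cuts.

Run the routine on $p(s(\xi^*))$. By Theorem 1(d), it returns an inequality $\alpha\cdot(x,y)\ge\beta$ whenever $\xi^*$ violates a zero-half cut. For an integer solution $\xi$, the nonnegative integer vector $s(\xi)$ dominates its residue, so $p(s(\xi))\in\mathrm{GDRPP}(G)$ by Theorem 1(b). Hence the linear inequality $\alpha\cdot p(s(\xi))\ge\beta$ holds for all integer solutions and is violated by $\xi^*$. This is a routine for 4.

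Finally, suppose we have a routine for 4. Write each equation (1) as two inequalities, and let $s$ be the slack vector of (1)–(3). For any parity inequality, (5) shows that

$$\pi+\sum_{i\in S}\big(x(\delta^+(i))-x(\delta^-(i))\big)=\mu\cdot s$$

for a nonnegative integer vector $\mu$. By (4), this affine function has even coefficients and an odd constant term. So $h=\mu\bmod2$ defines a zero-half cut, and $h\cdot s\le\pi$ at every fractional point. All tours are integer solutions of (1)–(3), so applying the routine to this system gives a routine for 1. ♦

We now state the cryptographic assumption, which is the low-noise form of LPN going back to [1]. For a constant $\gamma>0$, let $m=4n+1$ and $\eta=\gamma/\sqrt n$. A *noise vector* has $m$ independent binary entries, each equal to 1 with probability $\eta$. Two distributions are *indistinguishable* if, for every randomized polynomial-time algorithm, the probabilities of accepting them differ by $n^{-\omega(1)}$. "With high probability" means with probability $1-n^{-\omega(1)}$.

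**Assumption (LPN)** *For every constant $\gamma>0$, the pairs $(D,sD+e)$ and $(D,u)$ are indistinguishable. Here $D\in\mathbb F_2^{n\times m}$, $s\in\mathbb F_2^n$ and $u\in\mathbb F_2^m$ are uniform, $e$ is a noise vector, and all are independent.*

Take a uniform $D$ and independent noise vectors $e_0,\dots,e_n$. Over $\mathbb F_2$, define

$$Z_0=\operatorname{aff}(e_0,\dots,e_n)+\operatorname{row}(D),\qquad W=\operatorname{span}(e_0,\dots,e_n)+\operatorname{row}(D).$$

Subspaces are always presented in canonical form.

**Lemma 1** *Under LPN, $Z_0$ is with high probability a coset of dimension $2n$, and it is indistinguishable from a uniform coset of that dimension. Likewise, $W$ is indistinguishable from a uniform linear subspace of dimension $2n+1$.*

**Proof:** Replacing each $e_i$ by $s_iD+e_i$, with independent uniform $s_i$, changes neither $Z_0$ nor $W$. Applying LPN to these $n+1$ vectors one at a time shows that, together with $D$, they are indistinguishable from a uniform $(2n+1)\times m$ matrix. Such a matrix has full row rank with high probability. Since rank can be computed, so does ours. For a uniform matrix of full rank, the distributions of $Z_0$ and $W$ are invariant under $GL_m(\mathbb F_2)$, and are therefore uniform. ♦

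**Theorem 4** *Assume LPN and fix $0<\varepsilon<1$. On $\mathcal G_2$, and also on $\mathcal P_3$, no bounded-error randomized polynomial-time algorithm distinguishes between*

- *points of $\mathrm{GDRPP}(G)$, and*
- *fractional points that satisfy all the connectivity inequalities and violate a parity inequality by at least $1-\varepsilon$.*

*In particular, no polynomial-time extended separation routine exists on either class.*

**Proof:** Choose $\gamma$ with $30\gamma^2\le\varepsilon$, and let all entries of $w$ equal a fixed rational number in $[2\eta,3\eta]$. Since $m=4n+1$, the map $Z\mapsto Z^*$ permutes the cosets of dimension $2n$, and it is computable in polynomial time. By Lemma 1, both $Z_0$ and $Z_0^*$ are indistinguishable from a uniform coset. Hence they are indistinguishable from each other, and so are the instances that Theorem 1 builds from them.

By Chernoff's bound, with high probability every coordinate of the real average of $e_0,\dots,e_n$ is at most $2\eta$, and $|e_0|\le2\eta m$. We consider the two cases.

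- If $Z=Z_0$, all the $e_i$ belong to $Z$. Thus $p(w)\in\mathrm{GDRPP}(G)$ by Theorem 1(b).
- If $Z=Z_0^*$, then $e_0\in Z^*$. The left-hand side of the corresponding inequality (6) at $p(w)$ is $w(e_0)\le6\eta^2m\le30\gamma^2\le\varepsilon$.

An algorithm as in the statement would therefore distinguish $Z_0$ from $Z_0^*$. ♦

Both alternatives in Theorem 4 have certificates of polynomial size. For the first, one expresses the point as a combination of tours and directed cycles [16, Chapter 17]. A many-one NP-hardness proof for this distinction would thus imply NP = coNP, which explains the use of a different assumption.

The K-C inequalities [2, (14)] meet the same obstacle. We need only the following case. Let $M_0,\dots,M_3$ be a partition of $V$ into strongly connected sets, with the depot in $M_0$ and a customer inside each of $M_1$ and $M_2$. Suppose that an even number $q\ge2$ of disjoint customers consist of arcs between $M_0$ and $M_3$. Writing $x_{[ij]}$ for the sum of $x$ over the arcs between $M_i$ and $M_j$ in both directions, the inequality is

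$$x_{[03]}+x_{[01]}+x_{[12]}+x_{[23]}+2x_{[02]}+2x_{[13]}\ge q+4. \tag{7}$$

**Corollary 1** *Under LPN, the K-C inequalities have no polynomial-time extended separation routine on $\mathcal G_2$.*

**Proof:** Modify the first instance of Theorem 1. Replace one compulsory street between $o$ and $\rho_1$ by a path of three streets of value 1 that belong to no customer. At each of its two inner vertices, attach a pendant street forming a customer, with $x_a=1$ and $y_a=1/2$ on both arcs. Join every two old vertices by an additional street of value 0 that belongs to no customer.

Theorem 1(b) still holds, as the tours can traverse each pendant street in both directions and service a random one of its arcs. For $h\in Z^*$, let $M_3$ be the set $S$ from the proof of (c), and let $M_0$ contain the other old vertices. Let $M_1$ and $M_2$ be the vertex sets of the pendant streets, in order along the path. With $q=|\mathcal F_h|-1$, the left-hand side of (7) is $q+3+w(h)$. So (7) is violated when $w(h)<1$, and the proof of Theorem 4 applies. ♦

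### 4.3 Instances with no gap

The next proof certifies optimality by a packing of odd relations. Certificates of this kind are used in linear programming decoding [8] and in the refutation of random formulas [7].

**Theorem 5** *Assume LPN. No bounded-error randomized polynomial-time algorithm computes the optimal cost on $\mathcal G_2$, or on $\mathcal P_3$, even if this cost is promised to equal the value of the linear program defined by (1)–(3) and all the parity inequalities.*

**Proof:** Take $\gamma=1/20$ and $C=W^\perp$. Let $e,e'$ be further independent noise vectors. Put $Z=z+C$, where $z=e$ in a first experiment and $z=e+e'$ in a second.

The two distributions of $Z$ are indistinguishable. Indeed, by Lemma 1 we may replace $C$ by the row space of a uniform $2n\times m$ matrix. Applying LPN to its first $n$ rows, we may then replace $e$ by a uniform vector, after which the distributions coincide.

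On the other hand, with high probability $k=|z|$ lies in $[0.9\eta m,1.1\eta m]$ in the first experiment and in $[1.9\eta m,2.1\eta m]$ in the second. Fix such a $z$, and note that $k\eta\le1/8$.

If $z_j=1$, let $I_j$ be the set of indices $i$ for which the supports of $e_i$ and $z$ meet exactly in $j$. Each index belongs to $I_j$ with probability $\eta(1-\eta)^{k-1}\ge7\eta/8$. If $z_l=0$, let $J_l$ be the set of indices $i$ for which the support of $e_i$ contains $l$ and meets that of $z$. Each index belongs to $J_l$ with probability at most $k\eta^2\le\eta/8$. By Chernoff's bound, with high probability

$$|I_j|\ge\eta n/2\ge|J_l|\qquad\text{for all such }j\text{ and }l.$$

For $i\in I_j$, the vector $e_i$ is orthogonal to $C$ and has odd product with $z$. So $Z$ is a coset and $e_i\in Z^*$.

In the instance built from $Z$, give cost 1 to the arcs of the streets $f_j$, cost $m$ to the arcs of $A_R$, and cost 0 to those of the links. For every $j$ with $z_j=1$ and every $i\in I_j$, multiply inequality (6) for $h=e_i$ by $1/|I_j|$, and add the results. The multipliers sum to $k$. Each $x(f_l)$ receives a coefficient of at most 1, and each nonnegative term $x(H)-1$ receives at most $k\le m$. The cost of any solution of the linear program therefore satisfies

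$$\sum_l x(f_l)+m\sum_{H\in\mathbb H}x(H)\ \ge\ mL+k.$$

The point $p(z)\in\mathrm{GDRPP}(G)$ has exactly this cost. Thus the promise holds with high probability, and the optimal cost reveals $k$, which distinguishes the experiments. ♦

The promise here concerns the given cost vector, whereas in [5] the Chvátal closure is the entire integer hull.

### 4.4 Semidefinite relaxations

A set has a *semidefinite lift of size $k$* if it is a linear image of an affine section of the cone of $k\times k$ positive semidefinite matrices. The *psd rank* of a matrix is the least $k$ for which its entries can be written as $\langle U_i,X_j\rangle$ with $U_i,X_j$ in this cone. We use two known results.

- For every $d$ there are an inconsistent system of equations over $\mathbb F_2$, each in three variables, and a linear functional $\tilde E$ on the real functions of the assignment with the following properties: $\tilde E1=1$, $\tilde Eg^2\ge0$ whenever $\deg g\le d$, and $\tilde E$ vanishes on the indicator of the violation of each equation [9, 15].
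- Suppose that $f:\{0,1\}^\ell\to\mathbb R_+$ is not a sum of squares of functions of degree at most $d$. Then the matrix $(f(\xi_I))$, indexed by the $\ell$-sets $I\subseteq\{1,\dots,n\}$ and the points $\xi\in\{0,1\}^n$, has psd rank $\Omega\big((n/\log n)^{(d-1)/2}\big)$ as $n\to\infty$ [12, Theorem 1.8].

**Theorem 6** *Each of $\mathcal G_2$ and $\mathcal P_3$ contains a sequence of instances for which every set $Q\supseteq\mathrm{GDRPP}(G)$ that satisfies all the parity inequalities needs semidefinite lifts of size superpolynomial in $|A|$.*

**Proof:** List all the $2\binom n3$ equations over $\mathbb F_2$ that involve three of $n$ variables. Let $z(\xi)$ indicate those violated by an assignment $\xi$. These vectors form a coset $Z$, and its instance has size polynomial in $n$.

Fix $d$. From the system in the first result, extract a subsystem whose sum is $0=1$. Let $f$ be the number of its violated equations minus 1. Then $f\ge0$ and $\tilde Ef=-1$, so the second result applies. The copy of the subsystem on the variables $I$ has an incidence vector $h_I\in Z^*$. The slack of the corresponding inequality (6) at the point $p(z(\xi))\in Q$ is $f(\xi_I)$.

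Suppose that $Q$ has a lift of size $k$. Restricting the cone to the smallest face that contains the section makes the section strictly feasible. By conic duality, each affine function that is nonnegative on the section equals $\langle U,X\rangle+\beta$ there, with $U\succeq0$ and $\beta\ge0$. Hence $(f(\xi_I))$ has psd rank at most $k+1$. Since $d$ was arbitrary, $k=n^{\omega(1)}$. ♦

## 5 Separation algorithms

Fix a fractional point $(x,y)$. We may allow $\mathcal F=\emptyset$ in (4), because such inequalities are never violated. To see this, let $F'$ consist of the arcs of $F$ in the less frequent direction, so that $2|F'|\le|F|-1$. By (1) and (3),

$$x(\delta(S))\ge2y(F\setminus F')\ge2y(F)-|F|+1.$$

For a street $e\subseteq A_R$ and $T\subseteq e$, put $\kappa(e,T)=y(e\setminus T)+\sum_{a\in T}(1-y_a)$. We assign *options* to streets as follows. Each option has a parity and a nonnegative weight.

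- A street in no customer has one even option, of weight $x(e)$.
- A street that is a customer has, for each $T\subseteq e$, an option of parity $|T|$ and weight $x(e)-y(e)+\kappa(e,T)$, representing $F\cap e=T$. It also has an odd option of weight $x(e)-1$, representing $e\in\mathcal F$.

**Theorem 7** *Parity inequalities can be separated exactly in polynomial time on $\mathcal G_1$ and on $\mathcal P_2$.*

**Proof:** On $\mathcal G_1$, a parity inequality is a cutset together with an option for each of its streets, an odd number of which are odd. By (5), $\pi$ is their total weight. Given two nonnegative weights per edge, the algorithm of Letchford, Reinelt and Theis [14] finds in polynomial time a cutset and an odd subset of it of minimum weight, where the subset is charged the second weights and the rest of the cutset the first. Apply it to the cheapest even and odd options, using odd weight 1 where there is no odd option. A violated inequality exists exactly when the minimum is below 1.

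Now consider $\mathcal P_2$. The streets of a customer $H=e\cup f$ share a face $\phi$. Indeed, if they meet inside its disc, they do so at a vertex of degree two. Otherwise, a shortest segment between their intersections with the disc runs through a face.

Build a graph $\Gamma$ from the planar dual. Replace the dual edge of each street that has options by parallel edges, one for each option. For each customer $H=e\cup f$, let the dual edge of $e$ be $\phi_e\phi$. Replace it by a new vertex $\tau_e$ and

- an even *outer* edge $\phi_e\tau_e$, of weight $x(e)-y(e)$;
- an *inner* edge $\tau_e\phi$ for each $T\subseteq e$, of parity $|T|$ and weight $\kappa(e,T)$.

Do the same for $f$, and add an odd *shortcut* $\tau_e\tau_f$ of weight $y(H)-1$.

Call a cycle of $\Gamma$ odd if it has an odd number of odd edges. Loops and cycles of length two are allowed. A lightest odd cycle can be found by shortest path computations in the graph that has two copies of each vertex, one for each parity. We show that a parity inequality is violated exactly when this cycle weighs less than 1.

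Suppose first that a parity inequality is given. Select the options of its streets, and treat each customer $H=e\cup f$ as follows.

- If $H\notin\mathcal F$, select for each of its cut streets the outer edge and the inner edge determined by $F$.
- If $H\in\mathcal F$, select the shortcut, the outer edge of each cut street, and the inner edge with $T=\emptyset$ of each uncut street.

A cutset has even degrees in the dual. Since $H$ has two streets, its numbers of cut and uncut streets have the same parity, so the selection has even degrees in $\Gamma$. It has an odd number of odd edges, and its weight is $\pi$ by (5). It therefore contains an odd cycle of weight at most $\pi$.

Conversely, take an odd cycle of weight less than 1. Suppose that it uses a shortcut and an inner edge at $\tau_e$ with $T\ne\emptyset$. Since $\kappa(e,T)\ge|T|-y(e)$, these two edges weigh at least $y(f)+|T|-1$. Thus $|T|=1$, and they can be replaced by the even inner edge $\tau_f\phi$ of weight $y(f)$. The result is an odd cycle with fewer edges and no greater weight. Repeat this until no such pair remains.

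The following cycles weigh at least 1 and are therefore excluded.

- An odd cycle made of two inner edges, or two options, of the same street. Indeed, $\kappa(e,T)+\kappa(e,T')\ge1$ for $T\ne T'$. Also, $y(e)-1+\kappa(e,T)\ge1$ when $e$ is a customer and $|T|$ is even.
- A shortcut together with its two inner edges with $T=\emptyset$, of total weight $2y(H)-1$.

Contracting each pair $\tau_e,\tau_f$ into its face shows that the streets whose outer edge or option lies on the cycle have even degrees in the dual. They form a cutset $\delta(S)$. Put into $\mathcal F$ every customer whose shortcut is used; by the second exclusion, it meets the cutset. Read the rest of $\mathcal F$ and $F$ from the options and from the inner edges of the other customers. Then $|F|+|\mathcal F|$ is odd and, by (5), $\pi$ equals the weight of the cycle. This gives a violated parity inequality. ♦

## 6 Conclusions

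We have shown that the parity inequalities of the GDRPP are as hard to include in a tractable family as arbitrary zero-half cuts. Table 2 shows where the difficulty begins for disjoint customers.

| Streets per customer | General networks | Planar networks with disjoint discs |
|---|---|---|
| 1 | polynomial | polynomial |
| at most 2 | hard | polynomial |
| at most $k$, for $k\ge3$ | hard | hard |

**Table 2:** *Separation of parity inequalities. "Hard" means that exact separation is NP-complete and that, under LPN, no polynomial-time extended routine exists*

These are worst-case statements, and they are consistent with the good computational results in [2]. Under LPN, however, any polynomial-time replacement for the heuristic used there must sometimes return no cut at all, even at a point that violates a parity inequality by almost the largest possible amount. We do not know the complexity of separation on planar networks with overlapping two-street customers.

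## References

[1] M. Alekhnovich. More on average case vs approximation complexity. In *Proceedings of FOCS*, pages 298–307, 2003.

[2] T. Ávila, Á. Corberán, I. Plana, and J.M. Sanchis. A new branch-and-cut algorithm for the generalized directed rural postman problem. *Transportation Science*, 50:750–761, 2016.

[3] E.R. Berlekamp, R.J. McEliece, and H.C.A. van Tilborg. On the inherent intractability of certain coding problems. *IEEE Transactions on Information Theory*, 24:384–386, 1978.

[4] A. Caprara and M. Fischetti. {0,1/2}-Chvátal–Gomory cuts. *Mathematical Programming*, 74:221–235, 1996.

[5] A. Del Pia. 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems. arXiv:2610.10911, 2026.

[6] M. Drexl. On the generalized directed rural postman problem. *Journal of the Operational Research Society*, 65:1143–1154, 2014.

[7] U. Feige, J.H. Kim, and E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. In *Proceedings of FOCS*, pages 497–508, 2006.

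[8] J. Feldman, T. Malkin, R.A. Servedio, C. Stein, and M.J. Wainwright. LP decoding corrects a constant fraction of errors. *IEEE Transactions on Information Theory*, 53:82–89, 2007.

[9] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] M.-H. Hà, N. Bostel, A. Langevin, and L.-M. Rousseau. Solving the close enough arc routing problem. *Networks*, 63:107–118, 2014.

[12] J.R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, pages 567–576, 2015. Full version: arXiv:1411.6317.

[13] A.N. Letchford. Separating a superclass of comb inequalities in planar graphs. *Mathematics of Operations Research*, 25:443–454, 2000.

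[14] A.N. Letchford, G. Reinelt, and D.O. Theis. Odd minimum cut sets and b-matchings revisited. *SIAM Journal on Discrete Mathematics*, 22:1480–1487, 2008.

[15] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *Proceedings of FOCS*, pages 593–602, 2008.

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
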